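# Outage Conditions for Distributed Unknown Input Observers on Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network that estimates the state of a linear time-invariant plant must cope with inputs that its nodes do not know and with links that come and go. This paper determines which link outages can be tolerated. We assume delay-free links, an input matrix of full column rank, and inputs that are bounded apart from directions that every node can decouple locally. For directed networks that are periodic, or whose links have a minimum weight and up-time, a uniformly convergent distributed unknown input observer (UIO) exists if and only if two conditions hold. Node sets that are not strongly detectable may be cut off only for bounded durations, and node sets that are not left invertible only for durations that tend to zero. Necessity holds for all deterministic causal schemes. Sufficiency holds, in an integral form, for arbitrary measurable networks. It is obtained with a linear time-varying observer that uses a growing gain and exchanges augmented estimates and information matrices. The observer needs neither an input bound nor advance knowledge of the switching. An example shows convergence on a network that is never connected and in which no node meets the usual rank condition.

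## I. Introduction

Centralized unknown input observers are well understood. A linear time-invariant UIO exists exactly when the plant is strongly detectable and a rank condition links the output matrix to the unknown input matrix [1], [2]. For approximate estimation, high gain can replace the rank condition: the error of a Kalman filter for a left invertible, minimum-phase plant vanishes as the weight on the measurement grows [3].

In a sensor network, each node sees only part of the output and part of the input. The distributed UIOs of [4], [5] impose the rank condition at every node. Under that restriction, [4] also admits switching topologies. Building on [6], Zhao, Yang, Li and Chen [7] allow some nodes to violate the rank condition. Their main theorem assumes a fixed, connected, undirected graph, a known bound on the unknown inputs of those nodes, and a trivial intersection of certain locally computed subspaces. On the same class of graphs, [8] gives a joint condition that is necessary and sufficient for its own observer structure. Cao and Yin [9] avoid knowledge of the bound by adapting the gains, provided that the locally reconstructible functionals together determine the state.

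Networks that are connected only jointly over time have been studied for plants without unknown inputs [10]–[13]. There, a node that loses its neighbors can keep predicting with the model. An unknown input defeats such prediction, and to our knowledge the tolerable outages have not been characterized.

This paper makes two contributions. Both assume delay-free links, a full column rank input matrix, and an input class that contains that of [7].

1. We replace the graph and subspace assumptions of [7] by two conditions on outage durations, which are sufficient on any measurable directed network. On *regular* networks, which include periodic and dwell-time switching, they are also necessary for uniform convergence, whatever the observer structure. If a regular network is uniformly jointly strongly connected, they are necessary for plain asymptotic convergence too.
2. We give one finite-dimensional observer that works whenever the conditions hold. The price, relative to [7], is a larger state, larger messages and, in general, an unbounded gain.

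Several ingredients are borrowed: input decoupling [2], the high-gain limit [3], minimum-energy filtering [14], fusion of information matrices by covariance intersection [15], [16], input and output filters [17], and the method of limiting equations [18]. The new steps are Lemma 2, which shows that the filters keep information valid while the graph changes, and the analysis of the network in Proposition 1.

Section II collects preliminaries and Section III states the problem. Section IV contains the design and the main theorem. Section V works out an example, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|u\|_\infty$ for the essential supremum of $\|u(t)\|$. The symbols $\operatorname{col}$, $\operatorname{Ker}$, $\operatorname{Im}$, $M^\dagger$ and $\sigma_{\min}$ denote vertical stacking, kernel, image, pseudoinverse and smallest singular value. The letter $c$ denotes positive constants that depend only on the plant and the constant design parameters.

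If $f$ is locally absolutely continuous and $E$ is measurable, then

$$f=0\ \text{a.e. on }E\quad\Longrightarrow\quad \dot f=0\ \text{a.e. on }E. \tag{1}$$

Indeed, $f$ has only countably many isolated zeros, and $\dot f$ vanishes at every other zero at which it exists.

### B. Geometric Approach

Let $A\in\mathbb R^{n\times n}$, and let $B\in\mathbb R^{n\times m}$ have full column rank. A *trajectory* is a pair $(x,u)$ with $u$ locally integrable, $x$ locally absolutely continuous and $\dot x=Ax+Bu$ a.e. Given matrices $C$ and $J$, a trajectory is *silent* on $E$ if $Cx=0$ and $Ju=0$ a.e. on $E$. Put

$$R(s)=\begin{bmatrix}sI-A&-B\\ C&0\\ 0&J\end{bmatrix}. \tag{2}$$

A *zero* is an $s\in\mathbb C$ with $\operatorname{Ker}R(s)\ne0$. The pair $(C,J)$ is *invertible* if some $s$ is not a zero, in which case there are finitely many zeros. It is *strongly detectable* if there is no zero with $\operatorname{Re}s\ge0$. These are the usual left invertibility and strong detectability for the unknown input directions $B\operatorname{Ker}J$.

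The following lemma adapts standard facts on controlled invariant subspaces [19] to measurable sets of times.

**Lemma 1.**

(a) *If $(C,J)$ is invertible, there are a matrix $F$ and an $(A+BF)$-invariant subspace $\mathscr V$ with the following properties. Every eigenvalue of $Z=(A+BF)|\mathscr V$ is a zero. Every trajectory that is silent on a measurable set $E$ satisfies $x\in\mathscr V$ and $u=Fx$ a.e. on $E$.*

(b) *If $(C,J)$ is not invertible, then for every $h>0$ there is a smooth, everywhere silent trajectory supported in $(0,h)$ with $x\not\equiv0$.*

*Proof.* (a) Let $\mathscr V^0=\operatorname{Ker}C$ and

$$\mathscr V^{l+1}=\{x\in\mathscr V^l: Ax\in\mathscr V^l+B\operatorname{Ker}J\}.$$

This decreasing sequence stabilizes at a subspace $\mathscr V$ with $A\mathscr V\subseteq\mathscr V+B\operatorname{Ker}J$. Hence there is an $F$ with $JF=0$ and $(A+BF)\mathscr V\subseteq\mathscr V$. If $Zx_0=sx_0$, then $(x_0,Fx_0)\in\operatorname{Ker}R(s)$, so the eigenvalues of $Z$ are zeros.

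Let $(x,u)$ be silent on $E$. If $x\in\mathscr V^l$ a.e. on $E$, then $\dot x\in\mathscr V^l$ a.e. on $E$ by (1), and $Ax=\dot x-Bu$ gives $x\in\mathscr V^{l+1}$. By induction, $x,\dot x\in\mathscr V$ a.e. on $E$. For a.e. $t\in E$, the vector $g=u-Fx$ therefore satisfies $Jg=0$ and $Bg\in\mathscr V$. Choose an $s$ that is not a zero, and put $x_s=(sI-Z)^{-1}Bg$. Then $(x_s,Fx_s+g)\in\operatorname{Ker}R(s)=0$, so $g=0$.

(b) There is a nonzero real polynomial vector $(p,q)$ with $R(s)\operatorname{col}(p(s),q(s))\equiv0$. Since $B$ is injective, $p\ne0$. For a nonzero smooth $\varphi$ with compact support in $(0,h)$, take $x=p(d/dt)\varphi$ and $u=q(d/dt)\varphi$. Fourier transformation shows that $x\not\equiv0$. ∎

## III. Problem Statement

Consider a plant observed by the nodes $\mathbf N=\{1,\dots,N\}$:

$$\dot x=Ax+Bu,\qquad y_i=C_ix,\qquad u_i=J_iu,\qquad \operatorname{rank}B=m. \tag{3}$$

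The *data* of node $i$ are $(y_i,u_i)$. In [7], $J_i$ selects the known components of $u$, and the remaining columns of $B$ form $\bar B_i$. The local rank condition $\operatorname{rank}C_i\bar B_i=\operatorname{rank}\bar B_i$ then reads $\operatorname{Ker}J_i\cap\operatorname{Ker}C_iB=0$.

Node sets $\mathbf S\subseteq\mathbf N$ are always nonempty. We apply the terms of Section II-B to $\mathbf S$ through the pair $(\operatorname{col}_{i\in\mathbf S}C_i,\operatorname{col}_{i\in\mathbf S}J_i)$, and write $R_{\mathbf S},\mathscr V_{\mathbf S},F_{\mathbf S},Z_{\mathbf S}$ accordingly. There are finitely many node sets, so we can fix $\alpha>0$ such that every zero of every strongly detectable set has real part less than $-\alpha$.

**Assumption 1.** The admissible inputs are $u=u^a+u^b$, where $u^b$ is measurable and bounded, and $u^a$ is locally integrable with values in a given subspace $\mathscr U_a$ satisfying

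$$\mathscr U_a\cap\operatorname{Ker}J_i\cap\operatorname{Ker}C_iB=0\qquad\text{for all } i\in\mathbf N.$$

The bound on $u^b$ is not known, and $\mathscr U_a=0$ is always allowed. The input assumption of [7] is recovered by letting $\mathscr U_a$ be spanned by the input coordinates that are known to every node violating the rank condition.

The network is given by measurable weights $a_{ij}:[0,\infty)\to[0,1]$, with $a_{ii}=0$. Node $i$ receives from node $j$, without delay, when $a_{ij}(t)>0$. Put $a_{\mathbf S}=\sum_{i\in\mathbf S,\,j\notin\mathbf S}a_{ij}$. We call $\mathbf S$ *isolated* on an interval if $a_{\mathbf S}=0$ a.e. there. With $\inf\emptyset=\infty$, define

$$\begin{aligned}
\theta_0(\mathbf S)&=\inf\Big\{h>0:\int_t^{t+h}a_{\mathbf S}>0\ \text{ for all large }t\Big\},\\
\theta(\mathbf S)&=\inf\Big\{h>0:\liminf_{t\to\infty}\int_t^{t+h}a_{\mathbf S}>0\Big\}.
\end{aligned} \tag{4}$$

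Thus $\theta_0(\mathbf S)$ is the asymptotic duration of the longest outages of $\mathbf S$. We have $\theta_0\le\theta$ and $\theta_0(\mathbf N)=\infty$. The network is *uniformly jointly strongly connected* if $\theta(\mathbf S)<\infty$ for all $\mathbf S\ne\mathbf N$.

We call the network *regular* if $\theta_0(\mathbf S)=\theta(\mathbf S)$ for all $\mathbf S$. Two classes of networks are regular.

- *Periodic networks, including fixed ones.* The integral in (4) is then continuous and periodic in $t$.
- *Networks with a minimum weight $a_0>0$ and up-time $\tau_0>0$.* This means that every $t$ with $a_{ij}(t)>0$ lies in an interval of length $\tau_0$ on which $a_{ij}\ge a_0$. Let $h>h'>\theta_0(\mathbf S)$. For large $t$, a link into $\mathbf S$ is active somewhere in the central subinterval of $[t,t+h]$ of length $h'$. Hence $\int_t^{t+h}a_{\mathbf S}\ge a_0\min\{\tau_0,(h-h')/2\}$.

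The second class contains all dwell-time switching among finitely many graphs.

A *distributed observer* started at $t_0\ge0$ is any deterministic rule that produces estimates $\hat x_i(t)$ from the data after $t_0$ and has the following locality property.

**(P)** Let $\mathbf S$ be isolated on $[t_1,t_2]$, where $t_1\ge t_0$. Suppose two trajectories give the same data at all nodes on $[t_0,t_1)$ and at the nodes of $\mathbf S$ on $[t_1,t_2]$. Then they give the same estimates at the nodes of $\mathbf S$ on $[t_1,t_2)$.

For $\mathbf S=\mathbf N$, this is causality. Memory, message size and linearity are not restricted.

**Definition 1.** A distributed observer is a *distributed UIO* if, started at $0$, it achieves $\hat x_i(t)-x(t)\to0$ for every node, initial state and admissible input. It is a *uniform distributed UIO* if for all $\varrho,\varepsilon>0$ there is a $T$ such that, for every starting time $t_0$ and every node $i$,

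$$\|x(t_0)\|\le\varrho,\quad \|u^b\|_\infty\le\varrho,\quad t\ge t_0+T\quad\Longrightarrow\quad\|\hat x_i(t)-x(t)\|\le\varepsilon .$$

**Problem 1.** Decide when such observers exist for (3) on a given network, and construct one.

## IV. Unknown Input Observer

### A. The Lifted System

A node may hear from another node only briefly, and must retain what it has learned after the link is gone. We achieve this by enlarging the state.

Choose $\beta>0$ with $A+\beta I$ nonsingular. Put $w_0=u$ and

$$\dot w_\rho=-\beta w_\rho+w_{\rho-1},\qquad \rho=1,\dots,n. \tag{5}$$

The vector $X=\operatorname{col}(x,w_1,\dots,w_n)\in\mathbb R^{n(m+1)}$ obeys an equation $\dot X=\mathbf AX+\mathbf Bu$ with $\mathbf B=\operatorname{col}(B,I,0,\dots,0)$. Its solutions, for arbitrary initial values and locally integrable inputs, are called *lifted trajectories*.

Define linear functions of $X$ by $\xi_0=x$ and $\xi_\rho=(A+\beta I)^{-1}(\xi_{\rho-1}-Bw_\rho)$. Along lifted trajectories,

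$$\dot\xi_\rho=A\xi_\rho+Bw_\rho=-\beta\xi_\rho+\xi_{\rho-1},\qquad\rho=1,\dots,n. \tag{6}$$

The second equality is the definition of $\xi_\rho$. The first follows by induction from

$$(A+\beta I)\dot\xi_\rho=A\xi_{\rho-1}+\beta Bw_\rho=(A+\beta I)(A\xi_\rho+Bw_\rho).$$

Thus every pair $(\xi_\rho,w_\rho)$ is a trajectory of the plant. Define

$$H_iX=\operatorname{col}(C_ix,\ C_i\xi_1,\ J_iw_1,\ \dots,\ C_i\xi_n,\ J_iw_n),\qquad H_{\mathbf S}=\operatorname{col}_{i\in\mathbf S}H_i .$$

For the actual plant we set $w_\rho(t_0)=0$, $\rho\ge1$. Node $i$ puts $\zeta_{i,0}=\operatorname{col}(y_i,u_i)$ and computes

$$\dot\zeta_{i,\rho}=-\beta\zeta_{i,\rho}+\zeta_{i,\rho-1},\quad \zeta_{i,\rho}(t_0)=0,\qquad Y_i=\operatorname{col}(y_i,\zeta_{i,1},\dots,\zeta_{i,n}). \tag{7}$$

By (5)–(7), the blocks of $\eta_i=Y_i-H_iX$ solve the unforced filter equations. Hence $\eta_i$ vanishes in the rows of $C_ix$ and $J_iw_\rho$, and

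$$\|\eta_i(t)\|^2\le c\,e^{-\beta(t-t_0)}\|x(t_0)\|^2 . \tag{8}$$

**Lemma 2.** *Let $X$ be a lifted trajectory on an interval $I$.*

(a) *Suppose that for each $t\in I$ there is an invertible set $\mathbf S$, which may depend on $t$, with $H_{\mathbf S}X(t)=0$. Then, for every node $j$, the function $H_jX$ vanishes either everywhere or nowhere on $I$.*

(b) *If $H_{\mathbf S}X\equiv0$ for a strongly detectable set $\mathbf S$, then $\|X(t)\|\le c_0e^{-\alpha(t-s)}\|X(s)\|$ for $s\le t$ in $I$. The constant $c_0$ does not depend on $X$, $I$ or $\mathbf S$.*

*Proof.* For invertible $\mathbf S$, let $E_{\mathbf S}=\{t\in I:H_{\mathbf S}X(t)=0\}$. The trajectories $(\xi_\rho,w_\rho)$, $1\le\rho\le n$, are silent for $\mathbf S$ on $E_{\mathbf S}$. So is $(\xi_0,w_0)$, by (1) and $w_0=\dot w_1+\beta w_1$. Lemma 1(a) gives $\xi_\rho\in\mathscr V_{\mathbf S}$ and $w_\rho=F_{\mathbf S}\xi_\rho$ a.e. on $E_{\mathbf S}$. Combining this with (6), we obtain

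$$\xi_\rho=(Z_{\mathbf S}+\beta I)^{n-\rho}\xi_n,\qquad w_\rho=F_{\mathbf S}\xi_\rho,\qquad 0\le\rho\le n,\quad\text{a.e. on }E_{\mathbf S}. \tag{9}$$

(a) Since $\dim\mathscr V_{\mathbf S}\le n$, the Cayley–Hamilton theorem and (9) give constants $\gamma_{\mathbf S,\rho}$ with

$$(\xi_0,w_0)=\sum_{\rho=1}^n\gamma_{\mathbf S,\rho}(\xi_\rho,w_\rho)\qquad\text{a.e. on }E_{\mathbf S}.$$

Put $g_\rho=\operatorname{col}(C_j\xi_\rho,J_jw_\rho)$ and $g=\operatorname{col}(g_1,\dots,g_n)$. The finitely many sets $E_{\mathbf S}$ cover $I$, so $\|g_0\|\le c\|g\|$ a.e. on $I$. Since $\dot g_\rho=-\beta g_\rho+g_{\rho-1}$, it follows that $\|\dot g\|\le c\|g\|$ a.e.

If $H_jX$ vanishes at one time, so does $g$. Gronwall's inequality, applied in both time directions, gives $g\equiv0$. Then $g_0=0$ a.e., so $C_jx\equiv0$ by continuity, and $H_jX\equiv0$.

(b) Now $E_{\mathbf S}=I$. By (9) and continuity, $X$ is a fixed linear function of $\xi_n\in\mathscr V_{\mathbf S}$, and $\dot\xi_n=Z_{\mathbf S}\xi_n$. Conversely, $\xi_n$ is a linear function of $X$. The eigenvalues of $Z_{\mathbf S}$ have real part less than $-\alpha$, and there are finitely many sets $\mathbf S$. ∎

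### B. Distributed UIO Design

The only possibly nonzero blocks of $H_i\mathbf B$ are $C_iB$ and $J_i$, in the rows of $C_ix$ and $J_iw_1$. Let the columns of $U_a$ be a basis of $\mathscr U_a$. By Assumption 1, $H_i\mathbf BU_a$ has full column rank. Define

$$G_i=\mathbf BU_a(H_i\mathbf BU_a)^\dagger,\quad T_i=I-G_iH_i,\quad \mathbf A_i=T_i\mathbf A,\quad\mathbf B_i=T_i\mathbf B, \tag{10}$$

with $G_i=0$ if $\mathscr U_a=0$. Then $\mathbf B_iu^a=0$. Also $G_i\eta_i=0$, because $\eta_i$ vanishes in the two blocks just mentioned.

Choose $0<\lambda<\alpha$ and a continuous gain $k(t)>0$. Put $\omega_{ij}=\lambda a_{ij}/\max\{1,\sum_la_{il}\}$, so that

$$\omega_{ij}\ge\lambda a_{ij}/N,\qquad \sum_j\omega_{ij}\le\lambda .$$

In addition to (7), node $i$ runs

$$\begin{aligned}
\dot z_i&=\mathbf A_i\hat X_i+\Omega_i^{-1}\Big[kH_i^\top(Y_i-H_i\hat X_i)+\sum_j\omega_{ij}\Omega_j(\hat X_j-\hat X_i)\Big],\\
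\hat X_i&=z_i+G_iY_i,
\end{aligned} \tag{11}$$

$$\dot\Omega_i=-2\lambda\Omega_i-\Omega_i\mathbf A_i-\mathbf A_i^\top\Omega_i-\Omega_i\mathbf B_i\mathbf B_i^\top\Omega_i+kH_i^\top H_i+\sum_j\omega_{ij}\Omega_j, \tag{12}$$

from $z_i(t_0)=0$ and $\Omega_i(t_0)=I$. It broadcasts $(\hat X_i,\Omega_i)$ and takes the first $n$ entries of $\hat X_i$ as $\hat x_i$. Apart from the shared parameters $\mathscr U_a,\beta,\lambda,k$, it uses only $A,B,C_i,J_i$ and its current incoming weights. Equation (12) does not involve the data, so the observer is linear in the data.

Let

$$e_i=X-\hat X_i,\qquad V=\max_ie_i^\top\Omega_ie_i,\qquad \mu=\min_i\sigma_{\min}(\Omega_i).$$

**Lemma 3.** *Under Assumption 1, the following hold for every network, gain $k$ and starting time $t_0$.*

(a) *The solution of (12) exists and is positive definite on $[t_0,\infty)$. For a constant $c_1$ independent of the network, $k$ and $t_0$,*

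$$\mu(t)\ge c_1^{-1}e^{-c_1(t-t_0)}. \tag{13}$$

(b) *Almost everywhere,*

$$\dot V\le-\lambda V+\|u^b\|^2+k\max_i\|\eta_i\|^2. \tag{14}$$

(c) *Let $\dot\Xi=\mathbf A_i\Xi+\mathbf B_iv$ with $v=\mathbf B_i^\top\Omega_i\Xi$, and put $q_j=\Xi^\top\Omega_j\Xi$. For $t_0\le s\le t$,*

$$q_i(t)=e^{-2\lambda(t-s)}q_i(s)+\int_s^te^{-2\lambda(t-r)}\Big(\|v\|^2+k\|H_i\Xi\|^2+\sum_j\omega_{ij}q_j\Big)dr. \tag{15}$$

*Proof.* (a) Consider the maximal interval on which all $\Omega_i$ exist and are positive definite. There,

$$\operatorname{tr}\dot\Omega_i\le c\sum_j\operatorname{tr}\Omega_j+ck,$$

and $P_i=\Omega_i^{-1}$ satisfies

$$\dot P_i\preceq2\lambda P_i+\mathbf A_iP_i+P_i\mathbf A_i^\top+\mathbf B_i\mathbf B_i^\top .$$

Thus $\operatorname{tr}\dot P_i\le c\operatorname{tr}P_i+c$. Both $\Omega_i$ and $P_i$ stay bounded in bounded time, so the interval is $[t_0,\infty)$. The bound on $\operatorname{tr}P_i$ gives (13).

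(b) Since $G_i\eta_i=0$, we have $e_i=T_iX-z_i$. Therefore

$$\dot e_i=\mathbf A_ie_i+\mathbf B_iu^b-\Omega_i^{-1}\Big[kH_i^\top(H_ie_i+\eta_i)+\sum_j\omega_{ij}\Omega_j(e_i-e_j)\Big].$$

For $V_i=e_i^\top\Omega_ie_i$, equation (12) and completion of squares give

$$\begin{aligned}
\dot V_i={}&-2\lambda V_i+\big(2e_i^\top\Omega_i\mathbf B_iu^b-\|\mathbf B_i^\top\Omega_ie_i\|^2\big)-k\big(\|H_ie_i\|^2+2\eta_i^\top H_ie_i\big)\\
&+\sum_j\omega_{ij}\big(2e_i^\top\Omega_je_j-e_i^\top\Omega_je_i\big)\\
\le{}&-2\lambda V_i+\|u^b\|^2+k\|\eta_i\|^2+\sum_j\omega_{ij}V_j .
\end{aligned}$$

By (1), $\dot V=\dot V_i$ a.e. on $\{V=V_i\}$. Now use $\sum_j\omega_{ij}\le\lambda$.

(c) Differentiation gives $\dot q_i=-2\lambda q_i+\|v\|^2+k\|H_i\Xi\|^2+\sum_j\omega_{ij}q_j$, which integrates to (15). ∎

Since $\|e_i\|^2\le V/\mu$, it remains to make $\mu$ large. This is where the network enters, through two conditions.

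**(C1)** $\theta(\mathbf S)<\infty$ for every set $\mathbf S$ that is not strongly detectable.

**(C2)** $\theta(\mathbf S)=0$ for every set $\mathbf S$ that is not invertible.

Fix $D>0$ with $e^{2(\alpha-\lambda)D}\ge3c_0^2$.

**Proposition 1.** *Let Assumption 1, (C1) and (C2) hold. For every $M>0$ there is a $\nu_M\ge D$ with the following property. For any $t_0$ and any gain $k$, if $t\ge t_0+\nu_M$ and $k\ge\nu_M$ on $[t-\nu_M,t]$, then*

$$\mu(t)\ge\min\{M,\ 2\mu(t-D)\}. \tag{16}$$

*Proof.* Suppose this fails for some $M$. For each integer $\nu\ge D$ there is then a run of (12) that violates (16) at a time $t^\nu\ge t_0^\nu+\nu$, with gain at least $\nu$ on $[t^\nu-\nu,t^\nu]$. Shift $t^\nu$ to the origin. We obtain $\Omega_i^\nu$, $\omega_{ij}^\nu$ and $k^\nu\ge\nu$ on $[-\nu,0]$, with

$$\mu^\nu(0)<M,\qquad\mu^\nu(0)<2\mu^\nu(-D). \tag{17}$$

Extend the weights by zero. After passing to a subsequence, $\omega_{ij}^\nu\to\omega_{ij}^\infty\ge0$ in the weak-star topology of $L^\infty(-\infty,0)$. Since $t^\nu\to\infty$ and $\omega_{ij}\ge\lambda a_{ij}/N$, the total limit weight into $\mathbf S$ has positive integral over every interval longer than $\theta(\mathbf S)$. By (C1) and (C2), the limit network therefore has two properties:

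- **(L1)** A set that is isolated on a half-line is strongly detectable.
- **(L2)** A set that is isolated on a nonempty open interval is invertible.

For $s\le0$, let $\mathscr K_i(s)$ be the set of vectors $\Xi_*$ for which, along some subsequence, there are $s^\nu\le0$ and $\Xi_*^\nu$ with

$$s^\nu\to s,\qquad\Xi_*^\nu\to\Xi_*,\qquad\sup_\nu\ (\Xi_*^\nu)^\top\Omega_i^\nu(s^\nu)\,\Xi_*^\nu<\infty. \tag{18}$$

Informally, these are the errors that node $i$ cannot rule out in the limit.

*Step 1: Histories.* We claim that for every $\Xi_*\in\mathscr K_i(s)$ there is a lifted trajectory $\Xi$ on $(-\infty,s]$ with $\Xi(s)=\Xi_*$ and the following properties. We call it a *history* of $\Xi_*$.

- **(H1)** $H_i\Xi\equiv0$.
- **(H2)** $\Xi(r)\in\mathscr K_i(r)$ for all $r\le s$.
- **(H3)** Every open interval $I\subset(-\infty,s)$ with $\int_I\omega_{ij}^\infty>0$ contains an $r$ with $\Xi(r)\in\mathscr K_j(r)$.

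Take sequences as in (18). Let $(\Xi^\nu,v^\nu)$ solve the linear equation of Lemma 3(c) on $[-\nu,s^\nu]$ with $\Xi^\nu(s^\nu)=\Xi_*^\nu$, and let $q_j^\nu$ be the corresponding quadratic forms. All terms in (15) are nonnegative. Hence, for each $L>0$, the quantities

$$\sup_{[s-L,\,s^\nu]}q_i^\nu,\qquad\int_{s-L}^{s^\nu}\Big(\|v^\nu\|^2+\nu\|H_i\Xi^\nu\|^2+\sum_j\omega_{ij}^\nu q_j^\nu\Big)dr \tag{19}$$

are bounded as $\nu\to\infty$.

Extend $v^\nu$ by zero, and extend $\Xi^\nu$ to $\mathbb R$ as a solution of $\dot\Xi^\nu=\mathbf A_i\Xi^\nu+\mathbf B_iv^\nu$. Along a further subsequence, $v^\nu\to v$ weakly in $L^2$ on bounded intervals. By variation of constants and the Arzelà–Ascoli theorem, $\Xi^\nu\to\Xi$ locally uniformly, where $\dot\Xi=\mathbf A_i\Xi+\mathbf B_iv$ and $\Xi(s)=\Xi_*$. This is a lifted trajectory, because

$$\dot\Xi-\mathbf A\Xi=\mathbf Bv-G_iH_i(\mathbf A\Xi+\mathbf Bv)\in\operatorname{Im}\mathbf B .$$

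The bounds on (19) give (H1) and (H2). For (H3), choose a compact interval $I'\subset I$ with $\int_{I'}\omega_{ij}^\infty>0$. For large $\nu$, the integral $\int_{I'}\omega_{ij}^\nu$ is bounded away from zero, while $\int_{I'}\omega_{ij}^\nu q_j^\nu$ is bounded. So there are $r^\nu\in I'$ with $q_j^\nu(r^\nu)$ bounded. Along a subsequence, $r^\nu\to r\in I'$ and $\Xi^\nu(r^\nu)\to\Xi(r)$. Thus $\Xi(r)\in\mathscr K_j(r)$.

*Step 2: Every history satisfies the hypothesis of Lemma 2(a).* Call a nonempty open interval $I\subset(-\infty,0)$ *plain* if each $\omega_{ij}^\infty$ either vanishes a.e. on $I$ or has positive integral over every open subinterval of $I$. Every nonempty open interval contains a plain one. To find it, go through the finitely many pairs $(i,j)$, and pass to a subinterval on which $\omega_{ij}^\infty$ vanishes a.e. whenever there is one.

On a plain interval $I$, draw an arc from $j$ to $i$ if $\omega_{ij}^\infty$ is of the second kind. We show that

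$$\mathscr K_i(s)\subseteq\operatorname{Ker}H_j\quad\text{for all }s\in I\text{ whenever a path leads from }j\text{ to }i. \tag{20}$$

For paths of length zero this is (H1). Otherwise, let the last arc go from $l$ to $i$, and assume (20) for $l$ by induction on the length. By (H3), a history $\Xi$ of $\Xi_*\in\mathscr K_i(s)$ has $\Xi(r)\in\mathscr K_l(r)\subseteq\operatorname{Ker}H_j$ at times $r\in I$ arbitrarily close to $s$. By continuity, $H_j\Xi_*=0$.

The set $\mathbf S$ of nodes with a path to $i$, including $i$, is isolated on $I$. It is invertible by (L2), and (20) gives $\mathscr K_i(r)\subseteq\operatorname{Ker}H_{\mathbf S}$ for $r\in I$. By (H2), every history thus lies in the closed set

$$\bigcup_{\mathbf S\text{ invertible}}\operatorname{Ker}H_{\mathbf S}$$

at a dense set of times, and hence at all times. Lemma 2(a) now shows that along any history, each $H_j\Xi$ vanishes everywhere or nowhere.

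*Step 3: Information accumulates.* Let

$$\Sigma_i(s)=\{j\in\mathbf N:\mathscr K_i(s)\subseteq\operatorname{Ker}H_j\}.$$

For $r<s\le0$,

$$i\in\Sigma_i(s),\qquad\Sigma_i(r)\subseteq\Sigma_i(s),\qquad\int_r^s\omega_{il}^\infty>0\ \Longrightarrow\ \Sigma_l(r)\subseteq\Sigma_i(s). \tag{21}$$

The first statement follows from (H1), and the second from (H2) and Step 2. For the third, let $j\in\Sigma_l(r)$ and let $\Xi$ be a history of a vector in $\mathscr K_i(s)$. By (H3), $\Xi(r')\in\mathscr K_l(r')$ for some $r'\in(r,s)$. Since $j\in\Sigma_l(r')$, we have $H_j\Xi(r')=0$. Step 2 gives $H_j\Xi(s)=0$.

Fix $i$ and put $\mathbf S(r)=\{l:\Sigma_l(r)\subseteq\Sigma_i(0)\}$. By (21), $i\in\mathbf S(r)\subseteq\Sigma_i(0)$, and $\mathbf S(r)$ can only grow as $r$ decreases. So there are $r_0$ and $\mathbf S$ with $\mathbf S(r)=\mathbf S$ for all $r\le r_0$.

If $l\in\mathbf S$ and $\int_r^{r_0}\omega_{lj}^\infty>0$ for some $r<r_0$, then $\Sigma_j(r)\subseteq\Sigma_l(r_0)\subseteq\Sigma_i(0)$, so $j\in\mathbf S$. Thus $\mathbf S$ is isolated on $(-\infty,r_0]$. By (L1), $\Sigma_i(0)$ contains the strongly detectable set $\mathbf S$.

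*Step 4: Contradiction.* Along a subsequence, $\mu^\nu(0)$ is attained at one node $i$ by unit eigenvectors $\Xi_*^\nu\to\Xi_*$. By (17), these satisfy (18) with $s^\nu=0$. Let $\Xi=\lim\Xi^\nu$ be the history constructed from them in Step 1.

By Steps 2 and 3, $H_{\mathbf S}\Xi\equiv0$ for a strongly detectable set $\mathbf S$. Since $\|\Xi(0)\|=1$, Lemma 2(b) and the choice of $D$ give $e^{-2\lambda D}\|\Xi(-D)\|^2\ge3$. For large $\nu$ in the subsequence, (15) then yields

$$\mu^\nu(0)\ge e^{-2\lambda D}\|\Xi^\nu(-D)\|^2\,\mu^\nu(-D)\ge2\mu^\nu(-D).$$

This contradicts (17). ∎

### C. Existence of a Distributed UIO

**Theorem 1.** *Consider the plant (3) under Assumption 1, on a measurable directed network.*

(i) *Suppose (C1) and (C2) hold. Let $0<\lambda<\alpha$ and $k(t)=\kappa(t-t_0)$, where $\kappa$ is continuous and positive, $\kappa(\tau)\to\infty$, and $e^{-\beta\tau}\kappa(\tau)$ is bounded. Then (7), (11), (12) form a uniform distributed UIO.*

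(ii) *If any distributed UIO exists, then $\mathbf N$ is strongly detectable and $\theta_0(\mathbf S)=0$ for every non-invertible $\mathbf S$. If a uniform one exists, then also $\theta_0(\mathbf S)<\infty$ for every $\mathbf S$ that is not strongly detectable.*

(iii) *On a regular network, a uniform distributed UIO exists if and only if (C1) and (C2) hold. On a regular, uniformly jointly strongly connected network, a distributed UIO exists if and only if $\mathbf N$ is strongly detectable and (C2) holds.*

*Proof.* (Sufficiency) Let $\|x(t_0)\|\le\varrho$ and $\|u^b\|_\infty\le\varrho$. We have $e_i(t_0)=T_iX(t_0)$. By (8) and (14), $V\le c_2\varrho^2$ on $[t_0,\infty)$, with $c_2$ independent of $t_0$ and of the trajectory.

Fix $M>0$. Since $\kappa\to\infty$, there is a $\tau_M\ge D$, independent of $t_0$, such that (16) holds for $t\ge t_0+\tau_M$. By (13), $\mu\ge\mu_0:=c_1^{-1}e^{-c_1\tau_M}$ on $[t_0,t_0+\tau_M]$. Iterating (16) backwards gives

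$$\mu(t)\ge\min\big\{M,\ 2^{(t-t_0-\tau_M)/D}\mu_0\big\},\qquad t\ge t_0+\tau_M. \tag{22}$$

Hence $\|e_i(t)\|^2\le c_2\varrho^2/M$ once $t-t_0$ exceeds a number independent of $t_0$. As $M$ is arbitrary, (i) follows.

(Necessity) We use bounded inputs only, together with the inequality $\max_{\sigma=\pm1}\|p+\sigma q\|\ge\|q\|$.

*A non-invertible set with $\theta_0(\mathbf S)>0$.* Fix $0<h<\theta_0(\mathbf S)$. There are disjoint intervals $[t_\nu,t_\nu+h]$, with $t_\nu$ increasing to infinity, on which $\mathbf S$ is isolated. Take $(\bar x,\bar u)$ from Lemma 1(b) and $\tau\in(0,h)$ with $\bar x(\tau)\ne0$. For signs $\sigma_\nu=\pm1$, the trajectory

$$(x,u)(t)=\sum_\nu\sigma_\nu\,(\bar x,\bar u)(t-t_\nu)$$

has bounded input. Fix $i\in\mathbf S$. By (P), $\hat x_i(t_\nu+\tau)$ depends only on $\sigma_1,\dots,\sigma_{\nu-1}$, whereas $x(t_\nu+\tau)=\sigma_\nu\bar x(\tau)$. Choosing the signs successively makes the error at least $\|\bar x(\tau)\|$ at every time $t_\nu+\tau$. So there is no distributed UIO.

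For the remaining two cases, let $\mathbf S$ fail to be strongly detectable. Take a zero $s_0$ with $\operatorname{Re}s_0\ge0$ and a nonzero $(x_0,u_0)\in\operatorname{Ker}R_{\mathbf S}(s_0)$. Since $B$ is injective, $x_0\ne0$, and after complex scaling $\operatorname{Re}x_0\ne0$. The trajectory $\operatorname{Re}\big(e^{s_0t}(x_0,u_0)\big)$ is silent for $\mathbf S$. Let $(\bar x,\bar u)$ equal it for $t\le1$ and continue with zero input afterwards.

*The case $\mathbf S=\mathbf N$.* If $\operatorname{Re}s_0=0$, the silent trajectory has bounded input, does not tend to zero, and gives the same data as the zero trajectory. So there is no distributed UIO.

If $\operatorname{Re}s_0>0$, consider for $t\ge0$

$$(x,u)(t)=\sum_{\nu\ge1}\sigma_\nu\,(\bar x,\bar u)(t-\nu L),$$

where $L$ is so large that $\|x_0\|/(e^{L\operatorname{Re}s_0}-1)\le\|\operatorname{Re}x_0\|/2$. By comparison with a geometric series, this is a trajectory with bounded input. The terms of index at least $\nu$ are silent on $[0,\nu L+1]$. By (P), $\hat x_i(\nu L)$ therefore depends only on $\sigma_1,\dots,\sigma_{\nu-1}$.

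In $x(\nu L)$, the term of index $\nu$ equals $\sigma_\nu\operatorname{Re}x_0$, and the later terms have total norm at most $\|\operatorname{Re}x_0\|/2$. Successive choice of the signs makes the error at least $\|\operatorname{Re}x_0\|/2$ at every time $\nu L$. Again there is no distributed UIO.

*The case $\theta_0(\mathbf S)=\infty$.* For every $T$, the set $\mathbf S$ is isolated on some interval $[t_0,t_0+T+1]$. Start the observer at $t_0$. The two trajectories $\pm(\bar x,\bar u)(t-t_0-T)$ have initial states and inputs bounded independently of $T$. By (P), they give the same estimates in $\mathbf S$ at time $t_0+T$, when their states are $\pm\operatorname{Re}x_0$. So there is no uniform distributed UIO. This proves (ii).

Part (iii) follows from (i) and (ii), because $\theta=\theta_0$ on a regular network. Under uniform joint strong connectivity, (C1) says only that $\mathbf N$ is strongly detectable. ∎

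We record three consequences.

*Fixed graphs.* On a fixed, strongly connected graph, $\theta(\mathbf S)=0$ for all $\mathbf S\ne\mathbf N$, so (C1) and (C2) reduce to strong detectability of $\mathbf N$. The trajectories in the necessity proof can be scaled before the signs are chosen. This condition is therefore necessary even if convergence is required only for inputs below a known positive bound. Thus, for $B$ of full column rank, Theorem 1 applies whenever the design of [7] yields a distributed UIO.

*Constant gain.* Under (C1) and (C2), a constant gain $k\ge\nu_M$ still gives (22). Together with (8) and (14), this yields

$$\limsup_{t\to\infty}\|\hat x_i-x\|\le\|u^b\|_\infty/\sqrt{\lambda M},$$

and the error decays exponentially if $u^b=0$. In particular, suppose every node meets the rank condition, as in [4], [5]. Then every node set is invertible, and we may take $\mathscr U_a=\mathbb R^m$. Condition (C1) alone gives exponential convergence for arbitrary inputs with a sufficiently large constant gain.

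*Recurrent blackouts.* Suppose a regular, uniformly jointly strongly connected network loses all its links on arbitrarily late intervals of a fixed positive length. Invertibility passes to supersets, so a distributed UIO exists exactly when $\mathbf N$ is strongly detectable and every single node is invertible. The local requirement is then left invertibility, which is weaker than the rank condition.

## V. Illustrative Example

The following example can be checked by hand. Take two triple integrators, with $x=(p,\dot p,\ddot p,q,\dot q,\ddot q)$ and $u=(p^{(3)},q^{(3)})$. The input is bounded and unknown to all four nodes, so $J_i=0$ and $\mathscr U_a=0$. The outputs are

$$y_1=\dot p-p,\qquad y_2=\dot p-2p,\qquad y_3=\dot q-q,\qquad y_4=\dot q-2q .$$

Here $C_iB=0$ for all $i$, so the rank condition fails at every node and also for the stacked output. Each subspace $\mathscr W_{g,i}^*$ of [7] contains $\operatorname{Im}B$, and each locally reconstructible functional of [9] vanishes on $\operatorname{Im}B$. The conditions of both papers therefore fail, even on the complete graph.

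A vector in $\operatorname{Ker}R_{\mathbf S}(s)$ is determined by its $p$- and $q$-entries $(p_0,q_0)$. Nodes $1,2,3,4$ impose, respectively,

$$(s-1)p_0=0,\qquad(s-2)p_0=0,\qquad(s-1)q_0=0,\qquad(s-2)q_0=0 .$$

Thus $\mathbf S$ is invertible exactly when it meets both $\{1,2\}$ and $\{3,4\}$. The only strongly detectable set is $\mathbf N$. It has no zeros, so any $\alpha>0$ is allowed.

Let $\mathcal G_1$ have the undirected unit-weight edges $\{1,3\}$ and $\{2,4\}$, and let $\mathcal G_2$ have $\{1,4\}$ and $\{2,3\}$. Switch between them in any measurable way such that each is active for a total time of at least $\delta>0$ in every window of some fixed length $T$.

Every non-invertible set has an incoming link at all times, so (C2) holds. The union of the two graphs is a cycle, so $\theta(\mathbf S)\le T$ for $\mathbf S\ne\mathbf N$, and (C1) holds. By Theorem 1(i), the observer with $\beta=\lambda=1$ and $\kappa(\tau)=1+\tau$ converges, whatever $T$ and $\delta$ are. This happens although no connected component is ever strongly detectable, and nodes 1 and 2, whose outputs must be combined, never lie in the same component.

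Finally, let all links be down on $[\nu,\nu+h_\nu)$ for $\nu=0,1,2,\dots$, where $0\le h_\nu\le1/2$. On the rest of $[\nu,\nu+1)$, use $\mathcal G_1$ for odd $\nu$ and $\mathcal G_2$ for even $\nu$. This network is regular and uniformly jointly strongly connected, and $\theta(\mathbf S)=\limsup_\nu h_\nu$ for every non-invertible $\mathbf S$. By Theorem 1(iii), a distributed UIO exists if and only if $h_\nu\to0$.

## VI. Conclusion

For the plant (3) under Assumption 1, two outage conditions characterize the existence of a uniform distributed UIO on regular time-varying directed networks. Node sets that lack strong detectability need outside information at bounded intervals. Node sets that lack left invertibility need it at intervals that shrink to zero. One linear time-varying observer converges whenever these conditions hold, and this part does not need regularity.

The proof uses compactness, so it gives neither an explicit convergence rate nor an explicit threshold $\nu_M$ for the constant-gain version. Explicit bounds, smaller messages and communication delays are left for further study.
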